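# The value of repeated observations in conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** A conditional density can be estimated from $N$ values of the covariate with $l$ responses each, or from independent pairs. We compare these designs for an arbitrary model whose densities have a common compact support and are uniformly Hölder-continuous in the response. The criterion is the minimax $L_1$-error over the model and over all distributions of the covariate. We show that the exponent of the rate of convergence is the same for every fixed $l$. For rates $N^{-\beta}$ with $\beta\le1/2$, a group of $l\ge2$ responses is worth at most $l^{1+1/(1+2\beta)}$ independent pairs. At a single accuracy $\varepsilon\le1/l$ it is worth at most $l(l+\varepsilon^{-1/2})$ pairs. Up to constants and logarithmic factors, both bounds hold in every such model and are attained in some. In one model, letting $l$ grow improves the error for a total of $n$ responses from $n^{-1/2}$ to $n^{-4/7}$. Without uniform smoothness, $l+1$ responses can permit uniformly consistent estimation although $l$ responses do not.

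**Keywords** Conditional density estimation · $L_1$-error · Repeated observations · Minimax rate of convergence · Mutual information

## 1 Introduction

Let $(X,Y)$ be a random vector such that $Y$ has a density $f(\cdot,x)$ given $X=x$. Estimation of $f$ from independent copies of $(X,Y)$ has been studied extensively. For rates of convergence under smoothness conditions see, e.g., Györfi and Kohler (2007), Efromovich (2007) and Li et al. (2022). For general models and Kullback–Leibler loss see Bilodeau et al. (2023).

In applications an experiment can often be repeated at the same value of the covariate. Motivated by fatigue tests of steel, Bott and Kohler (2017) considered $N$ independent covariates with $l$ responses each. Assume that $X$ is bounded in $\mathbb R^d$, that the densities have a common compact support and Hölder exponent $r$, and that $x\mapsto f(\cdot,x)$ has Hölder exponent $s$ in $L_1$. They showed that a kernel estimate then has an expected average $L_1$-error of order at most

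$$(Nl)^{-\frac{sr}{(2s+d)r+s}}+N^{-\frac{s}{s+d}}.$$

In this bound a repeated response is at best as useful as a response at a new covariate. It is tempting to take this as a general rule, because $N$ groups of size $l$ and $Nl$ independent pairs have the same Fisher information and the same Kullback–Leibler divergences.

The effect of repeated responses has also been analysed for particular procedures and tasks in classification and language modelling (Khetan et al. 2018; Cheng et al. 2022; Dorner and Hardt 2024; Amin et al. 2026). We know of no comparison of the minimax $L_1$-errors for general models. Entropy arguments give only a crude one. If $Nl$ responses achieve accuracy $\varepsilon$, then Fano's inequality bounds the local entropy by roughly $Nl\varepsilon$. The combinatorial method of Devroye and Lugosi (2001) needs about $Nl/\varepsilon$ pairs to handle this entropy, so a whole power of $\varepsilon$ is lost.

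In this paper we determine, up to logarithmic factors, how much repetition can gain. We keep the conditions of Bott and Kohler on the dependence on $y$, and otherwise allow any model. The tempting rule turns out to be false, but its failure has precise limits:

- A fixed number of repetitions never changes the exponent of the minimax rate.
- For a rate $N^{-\beta}$ with $\beta\le1/2$, the largest possible saving in the total number of responses is the factor $l^{1/(1+2\beta)}$.
- At a single accuracy $\varepsilon$, and for $2\le l\le1/\varepsilon$, the largest possible saving is $l+\varepsilon^{-1/2}$. This is unbounded even for $l=2$.

To prove the upper bounds we replace groups by single responses, one covariate at a time. The information lost in this way is of second order in the error of a pilot estimate. Since the $L_1$-distance is a squared Hilbert distance, an auxiliary Gaussian observation turns this comparison of information into a comparison of errors. The auxiliary observation is then removed by the combinatorial method.

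We use the following notation. $\mathbb F_p$ is the field with $p$ elements, $u_+=\max\{u,0\}$, and $\log$ is the natural logarithm. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $\mathrm{KL}$.

Section 2 states the results. Section 3 describes the models in which repetition helps, and Sect. 4 contains the proofs.

## 2 Main results

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set. A *model* is a family $\mathcal F=\{f_\theta:\theta\in\Theta\}$ of functions on $\mathbb R\times\mathcal X$ such that every $f_\theta(\cdot,x)$ is a density. We assume that $\Theta$ is a Borel subset of a Polish space and that $(\theta,y,x)\mapsto f_\theta(y,x)$ is Borel measurable.

We observe independent covariates $X_1,\dots,X_N$ with distribution $P_X$. Given these, we observe independent responses $Y_1^{(i)},\dots,Y_l^{(i)}$ with density $f(\cdot,X_i)$, $i=1,\dots,N$. Set

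$$R(N,l)=\inf_{\hat f}\ \sup_{P_X}\ \sup_{f\in\mathcal F}\ \mathbf E\int\!\!\int|\hat f(y,x)-f(y,x)|\,dy\,P_X(dx).$$

Here $P_X$ ranges over all distributions on $\mathcal X$, and $\hat f$ over all universally measurable estimates such that every $\hat f(\cdot,x)$ is a density. By convexity, randomized estimates do no better. Clearly $R\le2$, and $R$ is nonincreasing in both arguments.

We call the model *smooth* if, for some $r\in(0,1]$ and $c_0>0$, all $f\in\mathcal F$ and $x\in\mathcal X$ satisfy

(A1) $f(y,x)=0$ for $y\notin[0,1]$,

(A2) $|f(u,x)-f(v,x)|\le c_0|u-v|^r$ for $u,v\in\mathbb R$.

**Theorem 1** *Let the model be smooth. Let $l\in\mathbb N$, $a\ge1$ and $\beta>0$, and assume that $R(N,l)\le(a/N)^\beta$ for all $N\in\mathbb N$. Then for all $n\ge2$*

$$R(n,1)\le c\cdot\left(\frac{a\cdot l^{\,1+\frac1{1+2\beta}}\cdot(\log n)^8}{n}\right)^{\beta}.$$

*For $\beta\le1/2$ the constant $c$ depends only on $r$ and $c_0$. For $\beta>1/2$ it may also depend on $a$, $l$ and $\beta$.*

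Next we assume a bound for one sample size only.

**Theorem 2** *Let the model be smooth and assume that $R(N,l)\le\varepsilon$ for some $N,l\in\mathbb N$ and $\varepsilon\in(0,1]$. Then $R(n,1)\le c\cdot\varepsilon$ for all*

$$n\ge c\cdot Nl\cdot\left(\min\Big\{l,\frac1\varepsilon\Big\}+\frac1{\sqrt\varepsilon}\right)\cdot\Big(\log\frac{3Nl}{\varepsilon}\Big)^8,$$

*where $c$ depends only on $r$ and $c_0$.*

**Corollary 1** *In a smooth model, neither the property $R(N,l)\to0$ $(N\to\infty)$ nor the exponent $\sup\{\beta\ge0:R(N,l)=O(N^{-\beta})\}$ depends on $l$.*

*Proof* Combine $R(N,l)\le R(N,1)$ with Theorems 1 and 2. □

**Remark 1** Conditions (A1) and (A2) serve only to discretize the response. Nothing but measurability is assumed about the dependence on $x$. The estimates in the proofs depend on the model and are obtained from the minimax theorem, so they are not meant for computation. We have not optimized the power of the logarithm.

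The next result shows that, up to logarithmic factors, Theorem 1 is sharp for $\beta\le1/2$ and Theorem 2 is sharp for $2\le l\le1/\varepsilon$.

**Theorem 3** *All models in the following statements are smooth, with $r=1$ and an absolute constant $c_0$.*

*(i) There is an absolute constant $c$ such that for all $\beta\in(0,1/2]$ and $l\ge2$ some model satisfies $R(N,l)\le cN^{-\beta}$ for all $N$, and*

$$R(n,1)\ge\frac1c\left(\frac{l^{\,1+\frac1{1+2\beta}}}{n}\right)^{\beta}\quad\text{for all sufficiently large }n.$$

*(ii) For every $A\ge1$ there is $c>1$ such that for all $0<\varepsilon\le1/c$, $2\le l\le1/\varepsilon$ and $N\ge1/(l\varepsilon^2)$ some model satisfies $R(N,l)\le\varepsilon$, and*

$$R(n,1)\ge A\varepsilon\quad\text{for all }n\le\frac{Nl}{c}\left(l+\frac1{\sqrt{\varepsilon\log(1/\varepsilon)}}\right).$$

*(iii) There are a model and a constant $c$ such that $R(n,1)\ge n^{-1/2}/c$ and $R(N,\lceil N^{3/4}\rceil)\le c/N$ for all $n$ and $N$.*

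**Remark 2** The grouped design in (iii) uses about $n=N^{7/4}$ responses and has error $O(n^{-4/7})$. So a growing number of repetitions can improve the rate at an equal number of experiments. The model in (ii) depends on $\varepsilon$. By Corollary 1, a saving by a power of $1/\varepsilon$ with fixed $l$ cannot be turned into a better exponent in one fixed model.

Finally, (A2) cannot be dropped.

**Theorem 4** *For every $l\in\mathbb N$ there are a model satisfying (A1) and a constant $c$ such that $R(N,l)=2$ and $R(N,l+1)\le c/N$ for all $N$.*

## 3 Models in which repetition helps

In these examples the covariate takes finitely or countably many values, which we identify with integers. The response is a symbol. We identify the symbols with triangular densities on disjoint subintervals of $[0,1]$. The symbol is then a sufficient statistic, and $L_1$-distances are preserved. Theorem 3 uses at most seven symbols, so (A2) holds there with $r=1$ and an absolute constant.

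In the first two examples $\mathcal X$ consists of $D$ blocks, and block $v$ has an unknown bit $b_v$. A *sign* in block $v$ is one of the symbols $+$ and $-$, where $+$ has probability $(1+(-1)^{b_v}\alpha)/2$. About $\alpha^{-2}$ signs are needed to find $b_v$. There are also rare responses which reveal $b_v$ faster, but only to an observer with repetitions.

**Example 1** Let $0<\alpha^2\le\eta\le\alpha\le1/2$, $w=10\lceil\eta/\alpha^2\rceil$ and $\mathcal X=\{1,\dots,D\}\times\mathbb F_2^w$. The parameters are $b_v\in\mathbb F_2$ and $u_v\in\mathbb F_2^w$. At $x=(v,z)$ the response is a sign with probability $1-\eta$. Otherwise it is a *share*

$$\big(i,\ \langle u_v,z\rangle+i\cdot b_v\big)\in\mathbb F_2^2,$$

with $i$ uniform on $\mathbb F_2$. As in secret sharing (Shamir 1979), one share says nothing about $b_v$, while two different shares at the same point determine it.

**Example 2** Let $p$ be a prime, $S\subseteq\mathbb F_p$, $w\in\mathbb N$ and $\tau\in(0,1]$. Set $\nu=\tau|S|/p$, $\eta=\nu/(1+\nu)$ and $\mathcal X=\{1,\dots,D\}\times\mathbb F_p$. The parameters are the bits $b_v$ and polynomials $\pi_v$ over $\mathbb F_p$ of degree less than $w$. Call $x=(v,z)$ *anomalous* if $\pi_v(z)\in S$.

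With probability $\eta$ the response is the *mark* $b_v$. Failing that, and if $x$ is anomalous, it is the mark $1-b_v$ with probability $\tau$. In all other cases it is a sign. For a random polynomial the two marks are equally frequent on average. Repetition tells a rare event at an ordinary point from a frequent event at an anomalous one.

**Example 3** Let $\mathcal X$ be the disjoint union of the sets $\mathcal X_s=\{0,\dots,l\}^s$, $s\in\mathbb N$. The parameters are $s$ and $\theta\in\{0,1\}^s$. At $x\in\mathcal X_s$ the response consists of a uniform $j\in\{0,\dots,l\}$ and the restriction of $\theta$ to $\{i:x_i=j\}$. Outside $\mathcal X_s$ it is a fixed extra symbol.

## 4 Proofs

The letter $C$ denotes constants which may change from line to line. In Sects. 4.1–4.4 they depend only on $r$ and $c_0$, unless stated otherwise.

### 4.1 Auxiliary results

For probability vectors put $\|p-q\|=\sum_y|p(y)-q(y)|$ and $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Recall that $h$ is a metric, that $h^2$ is convex and subadditive over products, and that $h^2(p,q)\le\|p-q\|$. By Lemma 5 in Birgé and Massart (1998),

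$$\mathrm{KL}(p,q)\le\Big(2+\log\max_y\frac{p(y)}{q(y)}\Big)\,h^2(p,q).\tag{1}$$

We first study a finite problem with *sites* $1,\dots,n$. Let $G$ be a finite set of arrays $f=(f_1,\dots,f_n)$ of probability vectors on a common finite set, all with entries at least $1/K$. Responses at site $i$ have distribution $f_i$. Let $L\ge1$ satisfy $\log n+\log K\le CL$.

For a distribution $Q$ on the sites put $d_Q(f,g)=\sum_iQ(i)\|f_i-g_i\|$. For a set $U$ of sites, $\operatorname{Av}_U$ is the average over $i\in U$, and $d_U(f,g)=\operatorname{Av}_U\|f_i-g_i\|$.

We call $G$ *$(N,t)$-estimable* if for every $Q$ there is a randomized $G$-valued estimate $g$, based on $N$ independent sites from $Q$ with $l$ responses each, such that $\mathbf E\,d_Q(f,g)\le8t$ for all $f\in G$.

The first lemma says that an approximation of $f$ which contains little information can be recovered from single responses. It combines an information bound of the type used by Xu and Raginsky (2017) with Scheffé tests and with the test of Suresh (2021).

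**Lemma 1** *Let $(f,g)$ be a random element of $G\times G$ and put $I=I(f;g)$. Let $\mathcal D$ consist of $m$ sites drawn without replacement from $U$, with one response each, and let $\mathcal D$ be independent of $g$ given $f$. Draw $g'$ from the conditional distribution of $g$ given $\mathcal D$. Then:*

*(a)* $\mathbf E\,d_U(f,g')\le3\,\mathbf E\,d_U(f,g)+8\sqrt{I/m}$.

*(b)* $\mathbf E\operatorname{Av}_Uh^2(f_i,g_i')\le12\,\mathbf E\,d_U(f,g)+32I/m$.

*(c) If $\max_{i\in U}\|f_i-g_i\|\le t$ almost surely, then* $\mathbf E\operatorname{Av}_U\big(h^2(f_i,g'_i)-12t\big)_+\le32I/m$.

*Proof* We have

$$I(g';\mathcal D\mid f,g)\le I(g';f,g,\mathcal D)=I(g';\mathcal D)=I(g;\mathcal D)\le I.$$

Let $\psi_i(y)\in[-1,1]$ be a function of $(g_i,g_i',y)$ which changes sign when $g$ and $g'$ are exchanged. Since $g$ and $g'$ are exchangeable given $\mathcal D$, the sum $\Sigma$ of $\psi_i(y)$ over $(i,y)\in\mathcal D$ has mean zero.

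Conditionally on $(f,g,g')$, apply the inequality $\mathbf E_{P'}\Sigma\le\mathrm{KL}(P',P)+\log\mathbf E_Pe^\Sigma$. Here $P'$ is the conditional distribution of $\mathcal D$, and $P$ is its distribution given $f$ alone. Maclaurin's inequality gives $\mathbf E_Pe^\Sigma\le(\operatorname{Av}_U\langle f_i,e^{\psi_i}\rangle)^m$. Using $\log u\le u-1$ and $e^\psi\le1+\psi+\psi^2$, we get

$$-\mathbf E\operatorname{Av}_U\langle f_i,\psi_i+\psi_i^2\rangle\le I/m.\tag{2}$$

For (a), let $s_i=\operatorname{sign}(g_i'-g_i)$ and $\psi_i=\lambda(s_i-\langle g_i+g_i',s_i\rangle/2)$ with $0<\lambda\le1/2$. Then $\psi_i^2\le4\lambda^2$ and $\langle f_i,\psi_i\rangle\le\lambda(\|f_i-g_i\|-\|g_i-g_i'\|/2)$. By (2),

$$\mathbf E\,d_U(g,g')\le2\,\mathbf E\,d_U(f,g)+\frac{2I}{m\lambda}+8\lambda.$$

If $I\le m$, optimize over $\lambda$ and use the triangle inequality. Otherwise (a) is trivial.

Next let $u_i=(g_i'-g_i)/(g_i'+g_i)$ and $\Delta_i=\langle g_i+g_i',u_i^2\rangle\ge h^2(g_i,g_i')$. Then $\langle g_i,u_i\rangle=-\Delta_i/2$ and $\langle g_i,u_i^2\rangle\le\Delta_i$. Hence

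$$-\langle f_i,u_i/4+u_i^2/16\rangle\ge(\Delta_i-5\|f_i-g_i\|)/16.$$

Also $h^2(f_i,g_i')\le2\|f_i-g_i\|+2\Delta_i$. Now (b) follows from (2) with $\psi_i=u_i/4$, and (c) follows with $\psi_i=\mathbb 1_{\{\Delta_i>5t\}}u_i/4$. □

The second lemma bounds a covering number in the maximum norm. Its proof uses Fano's inequality (cf. Yang and Barron 1999), double sampling (cf. Haussler 1992) and a majority argument (cf. Moran and Yehudayoff 2016).

**Lemma 2** *Let $G$ be $(N,t)$-estimable with $e^{-L}\le t\le1$. Let $q\in G$, $b\ge0$ and $G_b=\{f\in G:\operatorname{Av}_Uh^2(f_i,q_i)\le b\}$. Then $G_b$ can be partitioned into at most*

$$\exp\big(CL^4(1+Nl(t+b))\big)$$

*classes such that $\max_{i\in U}\|f_i-f_i'\|\le Ct$ whenever $f$ and $f'$ are in the same class.*

*Proof* Put $s=64t$ and fix a distribution $Q$ on $U$. Let $u\ge s$ and $f^0\in G_b$. Let $\mathcal A\subseteq G_b$ lie in the $d_Q$-ball of radius $2u$ around $f^0$ and have pairwise distances greater than $u$.

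Let $Q'$ be the mixture of $Q$, with weight $s/u$, and the uniform distribution on $U$. The $d_{Q'}$-distances in $\mathcal A$ exceed $64t$. By Markov's inequality, the estimate for $Q'$ identifies each member of $\mathcal A$ with probability at least $3/4$. By (1), the divergence between the samples under $f\in\mathcal A$ and under $f^0$ is at most $CL\cdot Nl(2s+4b)$. Fano's inequality gives $\log|\mathcal A|\le CL(1+Nl(t+b))$.

Apply this to maximal sets $\mathcal A$ for $u=s,2s,4s,\dots$. At most $CL$ radii are needed to reach the diameter. Hence, for every $Q$ on $U$, the set $G_b$ contains an $s$-net with respect to $d_Q$ of size at most $e^M$, where $M=CL^2(1+Nl(t+b))$.

Let $m_0=\lceil128(M+1)\rceil$. For every $z\in U^{m_0}$ choose such a net for the empirical distribution of $z$, and let $\mathcal C$ be the union of these nets. Then $\log|\mathcal C|\le m_0\log n+M$. We claim that for all $f\in G_b$ and all $Q$ on $U$, some $g\in\mathcal C$ satisfies

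$$Q\{i:\|f_i-g_i\|>160s\}\le1/3.\tag{3}$$

Suppose not, and draw independent samples $z,z'$ of size $m_0$ from $Q$. Choose $g\in\mathcal C$ with average distance at most $s$ from $f$ on $z$. Then $\|f_i-g_i\|>40s$ at no more than $m_0/40$ points of $z$. By Hoeffding's inequality, with probability at least $1/2$ we have $\|f_i-g_i\|>160s$ at $m_0/4$ or more points of $z'$.

The net for the pooled sample contains a $g'$ such that $\|g_i-g_i'\|>40s$ at no more than $m_0/20$ of the $2m_0$ points. On the above event, the inequality $\|f_i-g'_i\|>80s$ therefore holds at least $m_0/8$ times more often in $z'$ than in $z$. Now swap corresponding entries of $z$ and $z'$ independently at random. This changes neither their distribution nor the pooled net. By Hoeffding's inequality, the probability that some member of this net shows such a difference is at most $e^{M-m_0/128}<1/2$. This contradiction proves (3).

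By (3) and the minimax theorem, for each $f\in G_b$ there is a random $g\in\mathcal C$ with $\mathbf P\{\|f_i-g_i\|>160s\}\le1/3$ for every $i\in U$. Take $\lceil18\log n\rceil+1$ independent copies. With positive probability, at every $i\in U$ a strict majority of them is within $160s$ of $f_i$. Assign such a tuple to $f$.

Two arrays with the same tuple are within $320s$ of each other at every site of $U$. The number of tuples is at most $\exp(CL^2(M+1))$. □

The third lemma shows that the dependence between repeated responses is of second order. It is related to the bound on contraction coefficients by the Hellinger diameter in Ordentlich and Polyanskiy (2022), but we need an average in place of the diameter.

**Lemma 3** *Let $p$ be a random probability vector with entries at least $1/K$. Let $q$ be a fixed probability vector and $e=h^2(p,q)$. Given $p$, let $Y_1,\dots,Y_\kappa$ be independent with distribution $p$. Then*

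$$\kappa H(Y_1)-H(Y_1,\dots,Y_\kappa)\le CL\cdot\mathbf E\big[\kappa e\min\{1,\kappa e\}\big].$$

*Proof* Let $\kappa\ge2$ and $Z=(Y_1,\dots,Y_{\kappa-1})$. By the chain rule and exchangeability, the left-hand side is at most $\kappa I(Y_\kappa;Z)$.

Put $\rho=p^{\otimes(\kappa-1)}$, $\bar p=\mathbf Ep$, $\bar\rho=\mathbf E\rho$, $a=p/\bar p-1$ and $b=\rho/\bar\rho-1$. The density of $(Y_\kappa,Z)$ with respect to $\bar p\otimes\bar\rho$ is $1+\mathbf E[a(y)b(z)]$, and it is at most $K$. The function $\phi(u)=\min\{|u|,u^2\}$ satisfies

$$(\sqrt{1+u}-1)^2\le\phi(u)\le6(\sqrt{1+u}-1)^2\qquad(u\ge-1).\tag{4}$$

Fix $y$ and $z$. Write $a=a'+a''$ with $a''=a\mathbb 1_{\{a>1\}}$, and split $b$ in the same way. Then $\phi(a)=a'^2+a''$ and $\mathbf Ea''\le\mathbf E(1+a)=1$. The Cauchy–Schwarz inequality gives $(\mathbf Ea''b')^2\le\mathbf Ea''b'^2$, and likewise $(\mathbf Ea'b'')^2\le\mathbf Ea'^2b''$. Since $\phi(u_1+\dots+u_4)\le16\sum_j\phi(u_j)$, we obtain

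$$\phi(\mathbf Eab)\le16\,\mathbf E\big[a'^2b'^2+a''b'^2+a'^2b''+a''b''\big]=16\,\mathbf E[\phi(a)\phi(b)].$$

Integrating with respect to $\bar p\otimes\bar\rho$ and using (1) and (4) yields

$$I(Y_\kappa;Z)\le CL\cdot\mathbf E\big[h^2(p,\bar p)\,h^2(\rho,\bar\rho)\big].$$

Let $v=\min\{1,\kappa e\}$. By the triangle inequality, convexity and subadditivity, $h^2(p,\bar p)\le2(e+\mathbf Ee)$ and $h^2(\rho,\bar\rho)\le4(v+\mathbf Ev)$. Finally $\mathbf Ee\,\mathbf Ev\le\mathbf E[ev]$, because $v$ is a nondecreasing function of $e$. □

### 4.2 A general comparison

Theorems 1 and 2 both follow from the next result.

**Proposition 1** *There is a constant $c_1$, depending only on $r$ and $c_0$, such that the following holds in every smooth model. Let $0<t_0<\dots<t_J\le t_{J+1}=1$ and $t_0\le\varepsilon\le1$. Assume that $R(N,l)\le\varepsilon$ and $R(N_j,l)\le t_j$ for $j=0,\dots,J$. For $m\in\mathbb N$ put $L=\log(3m/t_0)$ and*

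$$\Gamma=Nl\Big(t_0\min\{1,lt_0\}+\frac1m\sum_{j=0}^J\min\{1,lt_{j+1}\}(1+N_jlt_j)\Big).$$

*If*

$$m\ge c_1Ll\max\{N,N_0,\dots,N_J\}\quad\text{and}\quad c_1L^6\Gamma\le\max\{m\varepsilon^2,1\},\tag{5}$$

*then $R(n,1)\le c_1\varepsilon$ for all $n\ge c_1L^2m$.*

*Proof* Put $m_1=(\lceil\log_2(2/t_0)\rceil+3)m$, $m_2=\lceil8L\rceil$ and $n=2m_1m_2\le CL^2m$. It suffices to show that $R(n-1,1)\le C\varepsilon$.

*Step 1: Discretization.* Let $\zeta=t_0/m$ and divide $[0,1]$ into $k=\lceil(c_0/\zeta)^{1/r}\rceil$ equal cells. Replace a response by its cell, and then, with probability $\zeta$, by a uniformly chosen cell. The resulting distribution has entries at least $1/K=\zeta/k$, and $\log K\le CL$.

Round this distribution measurably, with error at most $t_0/n$, to a member $p(f,x)$ of a fixed finite set of such vectors. By (A2), the histogram with cell probabilities $p(f,x)$ is within $4\zeta$ of $f(\cdot,x)$ in $L_1$. For $x_1,\dots,x_n\in\mathcal X$ let

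$$G=\{(p(f,x_1),\dots,p(f,x_n)):f\in\mathcal F\}.$$

This set is $(N_j,t_j)$-estimable. Indeed, turn each discrete response into a uniform point of its cell. The sample is then within total variation distance $2N_jl\zeta$ of a sample from $f$ with $P_X=\sum_iQ(i)\delta_{x_i}$. Apply an estimate with maximal risk at most $2t_j$ and take its cell probabilities, assigning any mass outside $[0,1]$ to the first cell. The expected $d_Q$-error is at most $2t_j+8N_jl\zeta\le4t_j$. Projection onto $G$ at most doubles it. In the same way $G$ is $(N,\varepsilon)$-estimable.

Let the sites be revealed in uniformly random order, each with one response. From now on $U$ denotes the set of sites not yet revealed. We shall construct a rule which uses $n/2$ sites and returns $\hat g\in G$ with

$$\mathbf E\,d_U(f,\hat g)\le C\varepsilon\quad\text{for all }f\in G.\tag{6}$$

This suffices, by the permutation argument of Haussler et al. (1994). Given $n-1$ independent pairs and the point $X_n$ at which we estimate, draw a uniform permutation $\sigma$ and put $x_{\sigma(i)}=X_i$. Then $\sigma$ is independent of $(x_1,\dots,x_n)$. Apply the rule to the sites $\sigma(1),\dots,\sigma(n/2)$ and return the histogram of $\hat g_{\sigma(n)}$. Since $\sigma(n)$ is uniform on $U$, the risk is at most $C\varepsilon+4\zeta+t_0$, where $t_0$ accounts for the rounding.

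There are only finitely many possible sets $G$. The points $(x_1,\dots,x_n)$ for which $G$ contains a given array form an analytic set. So this estimate is universally measurable.

*Step 2: Reduction to a Bayes problem.* We always have $|U|\ge n/2$. Hence revealing further sites at most doubles the average over $U$ of a nonnegative quantity.

It is enough to have, for any current $U$ with $|U|\ge n/2+m_1$, a rule which reveals $m_1$ further sites and then satisfies

$$\mathbf P\{d_U(f,\hat g)>C\varepsilon\}\le1/4\quad\text{for all }f\in G.\tag{7}$$

To see this, run it $m_2$ times in succession. By the Hoeffding–Azuma inequality, with probability at least $1-e^{-m_2/8}\ge1-\varepsilon$ more than half of the outputs are within $2C\varepsilon$ of $f$ in the final $d_U$. Any output within $4C\varepsilon$ of more than half of the outputs is then within $6C\varepsilon$ of $f$. This gives (6).

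The decision problem in (7) is finite. By the minimax theorem we may therefore assume that $f$ has a known prior distribution, and bound the averaged probability.

We write $W$ for everything that the rule has seen or drawn so far. The lemmas are applied conditionally on $W$ and then averaged. The auxiliary variables introduced below are not observed and are not part of $W$. The rule uses only their conditional distributions.

*Step 3: A pilot estimate.* Suppose that $q\in G$ is determined by $W$ and that $\mathbf E\operatorname{Av}_Uh^2(f_i,q_i)\le b$. Initially this holds with $b=2$.

Let $g$ be the estimate computed from an auxiliary sample of $N_0$ uniform sites of $U$ with $l$ responses each. Then $\mathbf E\,d_U(f,g)\le8t_0$. The information $I(f;g\mid W)$ is at most the expected divergence between the auxiliary samples under $f$ and under $q$. By (1), this is at most $CLN_0lb$.

Reveal $m$ sites. Lemma 1(b) provides a new $q$ for which $b$ can be replaced by

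$$192t_0+CLN_0lb/m\le192t_0+b/2,$$

where we used (5). After $\lceil\log_2(2/t_0)\rceil$ repetitions,

$$\mathbf E\operatorname{Av}_Uh^2(f_i,q_i)\le Ct_0.\tag{8}$$

*Step 4: Control of large pilot errors.* Let $\nu\ge0$ be the smallest integer with $\operatorname{Av}_Uh^2(f_i,q_i)\le2^\nu t_0$. It takes at most $CL$ values, and $\mathbf E2^\nu\le C$ by (8).

Apply Lemma 2 with $(N_j,t_j)$ and $b=2^\nu t_0$, and let $g^j$ be a fixed representative of the class containing $f$. Then $\max_{i\in U}\|f_i-g_i^j\|\le Ct_j$, and

$$I(f;g^j\mid W)\le H(\nu,g^j\mid W)\le CL^4(1+N_jlt_j).$$

Reveal $m$ more sites. For each $j$, Lemma 1(c) gives an estimate $\tilde g^j$ with

$$\mathbf E\operatorname{Av}_U\big(h^2(f_i,\tilde g^j_i)-Ct_j\big)_+\le CL^4(1+N_jlt_j)/m.$$

Replace $q$ by a draw from the current posterior distribution of $f$, conditionally independent of the $\tilde g^j$. Then $(q,\tilde g^j,U)$ has the same distribution as $(f,\tilde g^j,U)$. Put $e_i=h^2(f_i,q_i)$. By the triangle inequality for $h$, there is a constant $c\ge1$ such that

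$$\mathbf E\operatorname{Av}_U(e_i-ct_j)_+\le CL^4(1+N_jlt_j)/m\qquad(j=0,\dots,J).$$

Let $\omega(e)=le\min\{1,le\}$. Every $e\in[0,2]$ satisfies either $e\le2ct_0$, or $2ct_j<e\le2ct_{j+1}$ for some $j$. Hence

$$\omega(e)\le4c^2\omega(t_0)+4cl\sum_{j=0}^J\min\{1,lt_{j+1}\}(e-ct_j)_+,$$

and therefore

$$N\cdot\mathbf E\operatorname{Av}_U\omega(e_i)\le CL^4\Gamma.\tag{9}$$

*Step 5: Exchanging groups for single responses.* Keep $W$ and $U$ as they are now, and put $\mu=8NL/|U|$. By (5), $l\mu|U|\le m/20$. We compare two experiments, in both of which the sites of $U$ are treated independently:

- In $\mathcal E$ a site receives $l\pi$ responses, where $\pi$ is Poisson with mean $\mu$.
- In $\mathcal D$ a site receives one response with probability $l\mu$, and none otherwise.

Let $T$ be any random variable which is independent of these experiments given $(f,W)$. We claim that

$$I(f;T\mid\mathcal D,W)\le I(f;T\mid\mathcal E,W)+\Gamma',\qquad\text{where }\Gamma'=CL^6\Gamma.\tag{10}$$

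We pass from $\mathcal E$ to $\mathcal D$ one site at a time, as in Lindeberg's method (cf. Korada and Montanari 2011). Fix a site $i$, and let $Z$ consist of $W$ and the current data at the other sites. For $\kappa$ responses at $i$, apply Lemma 3 conditionally on $(Z,T)$. This gives

$$\begin{aligned}I(T;Y_1,\dots,Y_\kappa\mid Z)&\le\kappa H(Y_1\mid Z)-H(Y_1,\dots,Y_\kappa\mid Z,T)\\&\le\kappa I(T;Y_1\mid Z)+CL\cdot\mathbf E\big[\kappa e_i\min\{1,\kappa e_i\}\big].\end{aligned}$$

Now average over $\kappa=l\pi$. The first term becomes $l\mu I(T;Y_1\mid Z)$, which is exactly the conditional information supplied by site $i$ in $\mathcal D$. The second term becomes at most $CL\mu\,\mathbf E\omega(e_i)$, because $\mathbf E\pi^2\le2\mu$.

Summing over $i$ and using (9), we get $I(T;\mathcal E\mid W)\le I(T;\mathcal D\mid W)+\Gamma'$. By conditional independence,

$$I(f;T\mid\mathcal D,W)=I(f;T\mid W)-I(T;\mathcal D\mid W),$$

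and the same holds for $\mathcal E$. This proves (10).

*Step 6: From information to the $L_1$-error.* Let $\Psi(f)$ be the function $(i,y,u)\mapsto\mathbb 1_{\{u\le f_i(y)\}}$. We regard it as an element of $L_2$ for the product of the uniform distribution on $U$, the counting measure, and the Lebesgue measure on $[0,1]$. Then

$$\|\Psi(f)-\Psi(g)\|_2^2=d_U(f,g).$$

Let $\xi$ be an independent standard normal vector in the finite-dimensional span of $\Psi(G)$, and put $T_s=\sqrt s\,\Psi(f)+\xi$. For $\mathcal O=(\mathcal E,W)$ or $\mathcal O=(\mathcal D,W)$, define

$$v_{\mathcal O}(s)=\mathbf E\big\|\Psi(f)-\mathbf E\{\Psi(f)\mid T_s,\mathcal O\}\big\|_2^2.$$

This function is nonincreasing. The identity of Guo et al. (2005), valid for every square integrable random vector and applied here conditionally on $\mathcal O$, states that

$$I(f;T_s\mid\mathcal O)=\frac12\int_0^sv_{\mathcal O}(u)\,du.$$

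The experiment $\mathcal E$ amounts to a Poisson number, with mean $8NL$, of independent uniform sites with $l$ responses each. This number is less than $N$ with probability at most $e^{-NL}\le\varepsilon$. Since $G$ is $(N,\varepsilon)$-estimable, it follows that $v_{(\mathcal E,W)}(0)\le10\varepsilon$.

Choose $s=\Gamma'/\varepsilon$. Then (10) yields

$$\frac s2\,v_{(\mathcal D,W)}(s)\le I(f;T_s\mid\mathcal D,W)\le5s\varepsilon+\Gamma'=6\Gamma'.$$

Let $g$ be drawn from the posterior distribution of $f$ given $(T_s,\mathcal D,W)$. Then

$$\mathbf E\,d_U(f,g)=2v_{(\mathcal D,W)}(s)\le24\varepsilon,\qquad I(f;g\mid\mathcal D,W)\le6\Gamma'\le\frac{\max\{m\varepsilon^2,1\}}{50}.\tag{11}$$

The last inequality holds by (5) if $c_1$ is large.

*Step 7: Removing the auxiliary observation.* The rule carries out $\mathcal D$ by revealing a binomial number of further sites. If this number exceeds $m$, it gives up. By Markov's inequality this has probability at most $1/20$.

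If $m\varepsilon^2\ge1$, the rule reveals $m$ more sites and applies Lemma 1(a) conditionally on $(\mathcal D,W)$. By (11) and Jensen's inequality, the resulting $\hat g$ has expected error at most $C\varepsilon$ on the event that the rule has not given up. So the probability that this event occurs and the error exceeds $5C\varepsilon$ is at most $1/5$.

If $m\varepsilon^2<1$, the rule draws $\hat g$ from the conditional distribution of $g$ given $(\mathcal D,W)$. By (11) and Pinsker's inequality, the distributions of $(f,g,\mathcal D,W)$ and $(f,\hat g,\mathcal D,W)$ are within total variation distance $1/10$. Hence $\mathbf P\{d_U(f,\hat g)>240\varepsilon\}\le1/5$.

In both cases at most $m_1$ sites have been used. Revealing the rest of these $m_1$ sites at most doubles the error, and (7) follows. □

### 4.3 Proof of Theorem 1

Put $\gamma=l^{1/(1+2\beta)}$ if $\beta\le1/2$, and $\gamma=1$ otherwise. With $\Lambda=\log(3n)$ and a large constant $c_2$, define

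$$m_*=\frac{n}{c_2^2\Lambda^8},\qquad m=\lceil c_2\Lambda^6m_*\rceil,\qquad\varepsilon=\Big(\frac{al\gamma}{m_*}\Big)^\beta,\qquad t_0=\varepsilon\gamma^{-\beta}.$$

We may assume $\varepsilon\le1$, because $R\le2$. Let $t_j=2^jt_0$ for $j\le J$, where $J$ is maximal with $t_J\le1$. Put $N=\lceil a\varepsilon^{-1/\beta}\rceil$ and $N_j=\lceil at_j^{-1/\beta}\rceil$. Then

$$N\le\frac{2m_*}{l\gamma},\qquad N_j\le\frac{2m_*}{l},\qquad L\le(1+\beta)\Lambda.$$

For large $c_2$ the first condition in (5) holds, and $n\ge c_1L^2m$. Moreover,

$$\min\{1,lt_{j+1}\}(1+N_jlt_j)\le2lt_j+4al^2t_j^{2-1/\beta}.\tag{12}$$

Let $\beta\le1/2$. Then (12) is at most $6al^2t_0^{2-1/\beta}=6lt_0^2m_*$, and there are at most $C\Lambda$ terms. Since $\gamma^{1+2\beta}=l$, we get

$$\Gamma\le CNl^2t_0^2\le Cm_*\,l\gamma^{-1-2\beta}\varepsilon^2=Cm_*\varepsilon^2.$$

So the second condition in (5) holds for large $c_2$.

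Let $\beta>1/2$, and allow constants to depend on $a$, $l$ and $\beta$. The sum of (12) over $j$ is now bounded, so

$$\Gamma\le C\big(\varepsilon^{2-1/\beta}+(c_2\Lambda^6)^{-1}\big).$$

Hence $c_1L^6\Gamma\le1$ if first $c_2$ and then $n$ is large. The remaining values of $n$ are covered by enlarging $c$.

In both cases Proposition 1 gives $R(n,1)\le c_1\varepsilon$, which implies the assertion. □

### 4.4 Proof of Theorem 2

We use Proposition 1 with $J=0$, $t_0=\varepsilon$ and $N_0=N$. Then

$$\Gamma=Nl\varepsilon^2\min\{l,1/\varepsilon\}+\frac{N^2l^2\varepsilon}{m}+\frac{Nl}{m}.$$

Put $V=\min\{l,1/\varepsilon\}+\varepsilon^{-1/2}$, $\Lambda=\log(3Nl/\varepsilon)$ and $m=\lceil c_2\Lambda^6NlV\rceil$. Since $L\le C\Lambda\log c_2$, we have $m\ge3c_1L^6NlV$ for large $c_2$.

Each of the three terms of $\Gamma$ is then at most $\max\{m\varepsilon^2,1\}/(3c_1L^6)$. So (5) holds, and the assertion follows. □

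### 4.5 Proof of Theorem 3

For all lower bounds we take $P_X$ uniform on the covariates of the example, and the parameters independent and uniform. The data outside block $v$ then carry no information on $b_v$. For $\alpha\le1/2$, the divergence between the two distributions of a sign is at most $4\alpha^2$.

Let $\varphi_v(f)$ be the average over block $v$ of the probability of $+$ minus the probability of $-$. The average $L_1$-error on the block is at least $|\varphi_v(\hat f)-\varphi_v(f)|$.

**Lemma 4** *In Example 1 let $l\ge2$ and $\rho=\min\{1,l\eta\}$. Then, with an absolute constant $C$,*

$$R(N,l)\le C\eta\min\Big\{1,\frac{D\eta}{\alpha^2N\rho}\Big\}+C\alpha\min\Big\{1,\frac{D}{N\rho^2}\Big\},\tag{13}$$

*and $R(n,1)\ge\alpha/4$ for all $n\le D/(C\alpha^2)$.*

*Proof* For (13), plug in any parameter that is consistent with the observed shares.

Split a group into two parts of size at least $l/3$. Each part contains a share with a prescribed first component with probability at least $1-e^{-l\eta/6}\ge\rho/7$. So a group in block $v$ determines $b_v$ with probability at least $\rho^2/49$. If $p_v$ is the mass of block $v$, the expected mass of the blocks with an undetermined bit is at most

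$$\sum_vp_ve^{-Np_v\rho^2/49}\le\frac{49D}{N\rho^2}.$$

On these blocks the error is at most $4\alpha$.

On the other blocks the error is at most $2\eta$. It vanishes at $(v,z)$ if $z$ is in the span of those sample points of block $v$ which produced a share with $i=0$. A group produces such a share with a probability $\rho'\ge\rho/7$ that does not depend on its covariate. Among $N+1$ groups, at most $Dw$ produce one and lie outside the span of the other groups of their block that do. By exchangeability, a new covariate lies outside the span with probability at most $Dw/(N\rho')$. Since $w\le20\eta/\alpha^2$, this proves (13).

Now let $n\le D/(C\alpha^2)$. With probability at least $1-1/(5C)$ there are at most $w/2$ shares in block $v$. Their covariates are then linearly independent with probability at least $1-2^{-w/2}\ge31/32$. In that case the shares are independent and uniform, whatever the value of $b_v$. The expected divergence contributed by the signs is at most $4/C$.

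For large $C$, the distributions of the data given $b_v=0$ and given $b_v=1$ are therefore within total variation distance $1/2$. As $\varphi_v(f)=(-1)^{b_v}\alpha(1-\eta)$, every estimate has expected error at least $\alpha(1-\eta)/2\ge\alpha/4$ on each block. □

For (i) and (iii) we unite a sequence of such models, placed on disjoint sets $\mathcal X_j$. A member of the $j$th model produces a seventh symbol outside $\mathcal X_j$. The lower bounds of Lemma 4 persist in the union.

The proof of (13) also applies when $P_X$ has mass outside $\mathcal X_j$. The index $j$ is known as soon as one covariate falls into $\mathcal X_j$. If none does, we predict the seventh symbol everywhere, at an expected cost of at most $2/N$. So in the union $R(N,l)$ is at most $2/N$ plus the supremum over $j$ of the bound (13).

*Proof of (i).* With $\gamma=l^{1/(1+2\beta)}$, take for $j\ge1$

$$\alpha_j=2^{-j}/l,\qquad\eta_j=\alpha_j\gamma^{-\beta},\qquad D_j=\lceil l\gamma\,\alpha_j^{2-1/\beta}\rceil.$$

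Then $\rho=l\eta_j$. Since $\min\{1,u\}\le u^\beta$, the bound (13) is at most

$$C\eta_j\Big(\frac{2\gamma\alpha_j^{-1/\beta}}{N}\Big)^\beta+C\alpha_j\Big(\frac{2\alpha_j^{-1/\beta}}{N}\Big)^\beta\le4CN^{-\beta}.$$

For the lower bound, apply Lemma 4 with the largest $\alpha_j\le(l\gamma/(Cn))^\beta$. For large $n$, this $\alpha_j$ is at least half of the right-hand side.

*Proof of (iii).* Take $D_j=1$, $\alpha_j=2^{-j}$ and $\eta_j=\alpha_j^{5/4}$. The lower bound follows from Lemma 4. For $N\ge2$ and $l=\lceil N^{3/4}\rceil$, the bound (13) is at most a constant times

$$\frac1N+\min\Big\{\eta_j,\frac{\eta_j^{-3/5}}{Nl}\Big\}+\min\Big\{\alpha_j,\frac{\alpha_j^{-3/2}}{Nl^2}\Big\}.$$

In each minimum, the second entry is at most $1/N$ whenever the first exceeds $1/N$.

*Proof of (ii).* Put $\alpha=4A\varepsilon$, and let $\varepsilon$ be small depending on $A$. It suffices to obtain the larger of the two terms in the bracket.

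Suppose first that $l\ge(\varepsilon\log(1/\varepsilon))^{-1/2}$. Use Lemma 4 with $\eta=\varepsilon/(2C)$ and $D=\lfloor c'Nl^2\varepsilon^2\rfloor$. Here $c'=c'(A)$ is so small that (13) is at most $\varepsilon$. Since $Nl^2\varepsilon^2\ge l$ is large, we have $D\ge1$, and $D/(C\alpha^2)$ is of order $Nl^2$.

Otherwise use Example 2. Let $\delta=1/(200A)$. Let $\tau=\min\{1,\kappa/l\}$, where $\kappa=\kappa(A)\ge1$ is so large that a binomial variable with parameters $l$ and $\tau$ is less than $2$ with probability at most $\delta$. This is possible for all $l\ge2$ by Chebyshev's inequality. Choose a prime $p\in[\varepsilon^{-5},2\varepsilon^{-5}]$, and choose $|S|$ such that

$$\nu_0\le\nu\le2\nu_0,\qquad\text{where }\nu_0=\frac{c'\varepsilon^{3/2}}{\sqrt{\log(1/\varepsilon)}}$$

and $c'=c'(A)$ is small. Put $w=\lceil12\nu/\varepsilon^2\rceil$ and $D=\lfloor\delta Nl\eta\rfloor$. For small $\varepsilon$ we have $l\eta\le\delta$, and both $w$ and $D$ are large.

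*Upper bound.* To estimate $b_v$, take the first group in block $v$ that contains a mark. If it contains exactly one mark, return that mark. Otherwise return the opposite of its first mark.

At an ordinary point this fails with conditional probability at most $l\eta\le\delta$. At an anomalous point, with probability at least $1-2\delta$ a group has at least two marks and all of them equal $1-b_v$. So the conditional probability of failure there is at most $4\delta$. Each group contains a mark with probability at least $l\eta/2$, so the expected mass of the blocks without a mark is at most $2D/(Nl\eta)\le2\delta$. In total, the expected mass of the blocks with a wrong bit is at most $6\delta$.

Let $B_j$ be the set of anomalous points in the blocks with $1-b_v=j$. The indicator that a group contains the mark $j$ at least twice equals $\mathbb 1_{B_j}(x)$ with probability at least $3/4$. Among the at most $(2p^w)^D$ candidates for $B_j$, choose a set $\hat B_j$ with the fewest disagreements with these indicators. By Chernoff's bound, a candidate $B$ with $P_X(B\triangle B_j)=u$ does at least as well as $B_j$ with probability at most $(1-(1-\sqrt3/2)u)^N$. The union bound gives

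$$\mathbf E\,P_X(\hat B_j\triangle B_j)\le CDw\log p/N.$$

Plug in the estimated bits and sets, giving priority to $\hat B_0$ where the two sets overlap. A wrong bit costs at most $4\alpha$, and a wrong set at most $2\tau$. For small $c'$ we obtain

$$R(N,l)\le24\alpha\delta+C\tau\frac{Dw\log p}{N}\le0.48\,\varepsilon+C\kappa c'^2\varepsilon\le\varepsilon.$$

*Lower bound.* Let $n\le D/(C\alpha^2)$. With probability at least $9/10-\varepsilon$, the number $s$ of covariates in block $v$ is at most $10/(C\alpha^2)\le\varepsilon^{-2}$, and these covariates are distinct. Condition on them.

Let $Z_i$ be the indicator that the $i$th of them is anomalous, multiplied by an independent Bernoulli variable with mean $\tau$. The responses can be generated from $Z=(Z_1,\dots,Z_s)$ and $b_v$. The values of $\pi_v$ at any $w$ distinct points are independent and uniform (Joffe 1974). So any $w$ of the $Z_i$ are independent with mean $\nu$.

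Let $F\subseteq\{1,\dots,s\}$ with $|F|\le w$. By the Bonferroni inequalities, $\mathbf P\{Z=\mathbb 1_F\}$ differs from its value under full independence by at most $\binom{s-|F|}{w-|F|}\nu^w$. These bounds sum to $2^w\binom sw\nu^w$. Under either distribution, more than $w$ ones occur with probability at most $\binom sw\nu^w$. Hence $Z$ is within total variation distance $(2es\nu/w)^w\le2^{-w}$ of a vector with independent components.

Under full independence both marks have probability $\eta=(1-\eta)\nu$. Then only the signs depend on $b_v$, and they contribute a divergence of at most $40/C$. For large $C$, the two distributions of the data are therefore within total variation distance $1/2$. So every estimate of $(-1)^{b_v}\alpha$ has expected error at least $\alpha/2$. Since

$$\mathbf E|\varphi_v(f)-(-1)^{b_v}\alpha|\le\alpha(\eta+\nu)\le\alpha/4,$$

we obtain $R(n,1)\ge\alpha/4=A\varepsilon$. Finally, $D/(C\alpha^2)$ is of order $Nl(\varepsilon\log(1/\varepsilon))^{-1/2}$. □

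### 4.6 Proof of Theorem 4

Consider Example 3. A group of $l+1$ responses at a point of $\mathcal X_s$ contains all values of $j$ with probability $\rho=(l+1)!/(l+1)^{l+1}$. It then determines $s$ and $\theta$. If no such group occurs, we predict the extra symbol everywhere. With $u=P_X(\mathcal X_s)$, the risk is at most $2u(1-\rho u)^N\le2/(\rho N)$.

For groups of size $l$, let $X$ be uniform on $\mathcal X_s$ and let $\theta$ be uniform. Every group misses at least one value of $j$. Given the observed values of $j$, the coordinates of $\theta$ therefore remain unobserved independently of each other, each with probability at least $(l+1)^{-N}$.

For a new covariate $x$, let $M_j$ be the number of unobserved coordinates $i$ with $x_i=j$. For fixed $N$ we have $\min_jM_j\to\infty$ in probability as $s\to\infty$. Given the data, the unobserved coordinates are independent fair bits. So the expected mass that any estimate puts on the support of $f(\cdot,x)$ is at most $\mathbf E\,2^{-\min_jM_j}$, which tends to zero. Hence $R(N,l)=2$. □
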